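# A Short Regret Analysis for Cooperative Bandits with Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the group regret bound of Dubey and Pentland (2020) for decentralized MP-UCB, a message-passing algorithm for cooperative bandits with heavy-tailed rewards. The network and its delays are handled by one deterministic count, and the estimation errors by one geometric series. The argument improves the additive term of the bound. It also replaces the clique covering number by the independence number when agents use every message they receive. The original hypothesis on the mean estimator needs a correction, as we show by a counterexample. Our proof covers the unmodified algorithm with the trimmed mean, and every estimator allowed by the original hypothesis after a rounding of its sample size.

## 1. Introduction

In the cooperative bandit problem, $M$ agents occupy the vertices of a connected graph $\mathcal G=(V,E)$ and face the same $K\ge2$ arms. In round $t$, agent $v$ pulls an arm $A_{v,t}$ and draws an independent reward from it. Rewards travel along one edge per round, for at most $\gamma\le\operatorname{diameter}(\mathcal G)$ edges. Let $\mu_k$ be the mean of arm $k$, let $*$ denote a best arm, and put $\Delta_k=\mu_*-\mu_k$. The *group regret* is

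$$R_{\mathcal G}(T)=\mathbb E\sum_{v\in V}\sum_{t=1}^T\Delta_{A_{v,t}}.$$

The rewards may be heavy-tailed: only their moments of order $1+\varepsilon$ are assumed bounded, for some $\varepsilon\in(0,1]$.

The main result of Dubey and Pentland (2020, Theorem 3) concerns decentralized MP-UCB. Let $\mathcal G_\gamma$ join the agents at distance at most $\gamma$, and let $\bar\chi$ denote the clique covering number. Their theorem asserts that

$$R_{\mathcal G}(T)\le C\bar\chi(\mathcal G_\gamma)\sum_{k:\Delta_k>0}(2\Delta_k)^{-1/\varepsilon}\ln T+\big(3M+\gamma\bar\chi(\mathcal G_\gamma)(M-1)\big)\sum_{k}\Delta_k,\tag{1}$$

with $C$ independent of $T$, $K$ and $M$.

**Contributions.** Our main contribution is a proof of (1) for all $T$, $K$, $M$, $\mathcal G$ and $\gamma$, given in full in Appendix A.3. Earlier analyses split the history of each clique at a random time, and compare each agent's sample count with the clique's total. We replace these steps by one observation: *once every agent's last $\gamma$ exploratory pulls are set aside, the agent who explores last has seen all the remaining exploratory pulls of its neighbors.*

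The observation works in any graph. It reduces the coefficient of $\sum_k\Delta_k$ to $(\max\{\gamma,1\}+2)M$. It also shows that plain message passing attains the rate $\alpha(\mathcal G_\gamma)\ln T$, where $\alpha$ is the independence number. Dubey and Pentland obtain that rate through two further algorithms.

Finally, we correct the hypothesis on the estimator. The original statement asks only for a deviation bound at each fixed sample size, and in that literal generality (1) is false (Theorem 1). We prove (1) for the unmodified algorithm with the trimmed mean, which is the estimator Dubey and Pentland use. We also prove it for every estimator meeting their hypothesis, provided it is called with a rounded sample size and adjusted confidence parameters (Lemma 1).

## 2. Related Work

**Cooperative Decision-Making.** Kolla et al. (2018) analyze UCB with bounded rewards shared instantly between neighbors. Madhushani et al. (2021) credit them with an independence-number bound in that setting, which is the closest precedent for our count. Cesa-Bianchi et al. (2019) obtain bounds involving $\alpha(\mathcal G_\gamma)$ for adversarial losses.

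For sub-Gaussian rewards, Madhushani and Leonard (2021) and Madhushani et al. (2021) develop the clique-by-clique analysis of message-passing UCB. They control the random sample size by peeling, at an additive cost per agent that is logarithmic in its degree. We also use this standard device. Starting the peeling at the number of initialization samples removes the logarithm. Howson et al. (2024), Wang and Xu (2025) and Feng et al. (2026) treat heavy tails with other algorithms or communication models.

**Heavy-Tailed Bandits.** The robust index and the fixed-sample bound for the trimmed mean are due to Bubeck et al. (2013). Exponential supermartingales are a standard way to make such bounds uniform in the sample size; see Wang and Ramdas (2023).

**Other Borrowed Ideas.** The comparison of indices is that of Auer et al. (2002), and our rounding resembles the geometric epochs of their UCB2. Listing delayed rewards by arrival time appears in Joulani et al. (2013). Extracting an independent set is a familiar step in the analysis of feedback graphs on arms (Lykouris et al., 2020).

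## 3. Preliminaries

**Rewards and Network.** Put $p=1+\varepsilon$. Every arm satisfies $\mathbb E|X|^p\le u$ for a known $u$. The distance in $\mathcal G$ is written $d(v,w)$.

**Robust Estimation.** An estimator $\hat\mu(n,\delta)$ is a function of i.i.d. samples $X_1,\dots,X_n$ with mean $\mu$, and of a confidence level $\delta\in(0,\frac12]$. Given constants $c,\rho>0$, define the radius

$$r(n,\delta)=\rho^{1/p}\left(\frac{c\ln(1/\delta)}{n}\right)^{\varepsilon/p}.$$

**Definition 1 (Trimmed Mean).** With $B_i=(ui/\ln(1/\delta))^{1/p}$, the trimmed mean is $\frac1n\sum_{i\le n}X_i\mathbf 1\{|X_i|\le B_i\}$.

Dubey and Pentland work under the following hypothesis.

**Assumption 1 (Fixed-Sample Rate).** For all $n$ and $\delta$, we have $\mathbb P\big(|\hat\mu(n,\delta)-\mu|>2r(n,\delta)\big)\le\delta$.

The sample size in a bandit algorithm is random, so we need the deviation bound to hold across nearby sample sizes.

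**Definition 2 (Stable Estimator).** An estimator is *stable* with constants $c,\rho$ if, for every arm, every integer $b\ge1$, every $\delta$ and each sign $\sigma=\pm1$,

$$\mathbb P\Big(\sigma\big(\hat\mu(n,\delta)-\mu\big)>r(n,\delta)\ \text{ for some } n\in[b,3b)\Big)\le\delta.$$

**Lemma 1.**

*(a) If $\hat\mu$ satisfies Assumption 1 with constants $c,\rho$, then its rounding $\hat\mu(3^{\lfloor\log_3n\rfloor},\delta^2)$ is stable with constants $6\cdot2^{p/\varepsilon}c$ and $\rho$.*

*(b) The trimmed mean is stable without rounding, with $c=4^{p/\varepsilon}$ and $\rho=u$.*

The proof is in Appendix A.2. The radius in (b) is $4u^{1/p}(\ln(1/\delta)/n)^{\varepsilon/p}$, exactly the fixed-sample radius of Bubeck et al. (2013). Thus stability costs nothing for the trimmed mean.

**The Algorithm.** Fix a spanning subgraph $H$ of $\mathcal G_\gamma$, which specifies whose messages each agent uses. Let $N[v]$ consist of $v$ and its neighbors in $H$. In round $t$, agent $v$ *knows* the reward drawn by agent $w$ in round $s$ exactly when

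$$w\in N[v],\qquad s<t,\qquad s+d(w,v)\le t.\tag{2}$$

It lists these rewards in order of arrival, older ones first. Precisely, the order is lexicographic in $(s+d(w,v),\,s,\,w)$. Let $n_k^v(t)$ be the number of rewards of arm $k$ that $v$ knows in round $t$, and let $\hat\mu^v_k(n,\delta)$ be the estimate computed from its first $n$ rewards of that arm.

> **Algorithm 1: MP-UCB on $H$ (agent $v$, round $t$).**
>
> If $t\le K$, pull arm $t$. Otherwise pull an arm $k$ maximizing
> $$\hat\mu^v_k\big(n^v_k(t),t^{-2}\big)+r\big(n^v_k(t),t^{-2}\big),$$
> breaking ties by a fixed rule.

Decentralized MP-UCB is the case where $H$ is the disjoint union of the cliques in a minimum clique partition of $\mathcal G_\gamma$.

## 4. The Limits of Fixed-Sample Guarantees

The original proof, following Bubeck et al. (2013), bounds the probability of an estimation error in round $t$ by $2/t^3$, through a union bound over sample sizes. However, there can be on the order of $Mt$ sample sizes, and each is controlled only at level $t^{-2}$. There is also a factor $2$ between the radius in Assumption 1 and the one in the algorithm. Removing that factor does not rescue the statement.

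**Theorem 1.** *Let $\varepsilon=1$ and $u=4$. There is an estimator that satisfies Assumption 1 for every law with $\mathbb EX^2\le u$, even with $r$ in place of $2r$, and has the following property. On a fixed two-armed bandit, decentralized MP-UCB on the complete graph with $\gamma=1$ satisfies*

$$\lim_{T\to\infty}\lim_{M\to\infty}R_{\mathcal G}(T)/M=\infty.$$

In this setting, (1) would bound the inner limit by $4\Delta_2$ for every $T$. Some correction to the hypothesis is therefore necessary. Theorem 1 is proved in Appendix A.1 and plays no part in the regret analysis.

## 5. Regret of Message-Passing UCB

**Theorem 2.** *Run Algorithm 1 on $H$ with an estimator that is stable with constants $c,\rho$. Put $g=\max\{\gamma,1\}$ and $C=4c(4\rho)^{1/\varepsilon}$. For every $T\ge1$,*

$$R_{\mathcal G}(T)\le C\alpha(H)\sum_{k:\Delta_k>0}(2\Delta_k)^{-1/\varepsilon}\ln T+(g+2)M\sum_k\Delta_k.$$

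*Proof (sketch).* Call a pull of a suboptimal arm early if the agent knows at most $L$ rewards of that arm, where $L$ is the usual UCB threshold. Set aside each agent's last $g$ early pulls. The agent with the latest early pull knows all remaining early pulls in its neighborhood, so there are at most $L$ of them. Deleting that neighborhood and repeating gives at most $\alpha(H)L+gM$ early pulls. Every other pull requires an estimation error, and each agent makes at most two such pulls in expectation. Appendix A.3 gives the complete proof.

### 5.1. Decentralized Algorithm

**Corollary 1.** *Decentralized MP-UCB satisfies (1) with any stable estimator. In particular, with the constants of Lemma 1, it satisfies (1) with the trimmed mean and with the rounding of any estimator obeying Assumption 1.*

*Proof.* Here $H$ is a disjoint union of $\bar\chi(\mathcal G_\gamma)$ cliques, so $\alpha(H)=\bar\chi(\mathcal G_\gamma)$. Moreover, $(g+2)M\le3M+\gamma(M-1)$. This is an equality for $\gamma=0$, and for $\gamma\ge1$ it reduces to $\gamma\le M$. ∎

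### 5.2. Using Every Message

Taking $H=\mathcal G_\gamma$ in Theorem 2 gives the following.

**Corollary 2.** *If agents use a stable estimator and keep every message they receive, then (1) holds with $\alpha(\mathcal G_\gamma)$ in place of $\bar\chi(\mathcal G_\gamma)$.*

**Remark 1.** This is the rate stated by Dubey and Pentland (2020) for centralized MP-UCB and for KMP-UCB. The former appoints leaders, and the latter sends messages of size $O(K)$. Corollary 2 needs neither device, and the agents need not know the graph.

## 6. Conclusion

The regret bound for MP-UCB follows from a greedy count and a geometric series. The count accounts for the graph and the delays, and uses no probability. The series uses only the stability of the estimator, which the trimmed mean already has and which any other admissible estimator acquires by rounding.

## A. Appendix

### A.1. Proof of Theorem 1

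**The estimator.** Let $I_i=(1+2^{-i},\,1+2^{1-i}]$ for $i\ge1$. Given a sample, let $J$ be the largest $j\ge0$ such that each of $I_1,\dots,I_j$ contains an odd number of sample points. The estimator returns $-1$ if $2^J\ge4/\delta$. Otherwise it returns the trimmed mean at level $\delta/4$.

Under any law, $\mathbb P(J\ge j)\le2^{1-j}$. To see this, reveal the $j$ counts in increasing order of the probabilities of their intervals. Each count except the last is conditionally $\mathrm{Binomial}(m,q)$ for some $m$ and some $q\le\frac12$. It is therefore odd with probability $(1-(1-2q)^m)/2\le\frac12$.

Hence the first case has probability at most $\delta/2$. Apply Lemma 1(b) with both signs, and use $\ln(4/\delta)\le3\ln(1/\delta)$. The error then exceeds $r(n,\delta)$ with probability at most $\delta$, for $\rho=4$ and $c=48$.

**The bandit.** Let arm 1 be uniform on $[1,2]$, and let arm 2 always pay $0$. Fix $T$. In rounds $3,\dots,T$, all agents know the same rewards, at least $M$ from each arm. For large $M$, all radii are below $\frac12$, the trimmed mean of arm 1 exceeds $\frac12$, and the estimate of arm 2 is $0$.

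The agents therefore act in unison. Let $J_m$ be the value of $J$ on the first $m$ batches of $M$ rewards from arm 1. When the agents hold $m$ batches in round $t\ge3$, they pull arm 2 exactly when $2^{J_m}\ge4t^2$.

A nonempty finite union of the $I_i$ has probability $q\in(0,1)$. Its count $Q$ in one batch thus satisfies $\mathbb E(-1)^Q=(1-2q)^M\to0$. So any finitely many interval parities, across batches, converge to independent fair bits. The same holds for their cumulative sums modulo 2. Only finitely many parities matter up to round $T$. As $M\to\infty$, the play therefore converges in law to the process in which the $J_m$ are independent and $\mathbb P(J_m\ge j)=2^{-j}$.

**The limiting process.** Let $D$ be the total number of rounds that this process spends on arm 2. By monotone convergence, it suffices to show that $\mathbb ED=\infty$. We may assume that $D<\infty$ almost surely.

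Let $t_m$ be the first round $t\ge3$ in which the agents hold $m$ batches. It is determined by $J_1,\dots,J_{m-1}$, and $t_m\le m+1+D$. Hence $\mathbb P(t_m\le2m)\to1$.

The event $2^{J_m}\ge36m^2$ is independent of $t_m$ and has probability at least $1/(72m^2)$. If it occurs and $t_m\le2m$, the agents pull arm 2 in all of the rounds $t_m,\dots,3m$, while holding exactly $m$ batches. These rounds are disjoint for different $m$, so

$$\mathbb ED\ge\sum_{m\ge1}\frac{\mathbb P(t_m\le2m)}{72m}=\infty.\qquad∎$$

### A.2. Concentration of Robust Estimators: Proof of Lemma 1

**(a)** On $[b,3b)$, the number $m=3^{\lfloor\log_3n\rfloor}$ takes at most two values, and $m>n/3$. Except with probability $2\delta^2\le\delta$, every error is therefore at most $2r(m,\delta^2)\le2\cdot6^{\varepsilon/p}\,r(n,\delta)$. This is the claimed radius.

**(b)** Replacing $X$ by $-X$ if necessary, take $\sigma=1$. Put $\ell=\ln(1/\delta)$, $\lambda=1/B_{3b}$ and $Y_i=X_i\mathbf 1\{|X_i|\le B_i\}$. For $i\le3b$,

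$$e^{\lambda Y_i}\le1+\lambda X_i+\lambda|X_i|^pB_i^{-\varepsilon}.$$

When $|X_i|\le B_i$, this follows from $e^y\le1+y+y^2$ for $|y|\le1$, together with $\lambda X_i^2\le X_i^2/B_i\le|X_i|^pB_i^{-\varepsilon}$. Otherwise the left side is $1$ and $|X_i|^pB_i^{-\varepsilon}\ge|X_i|$.

Taking expectations shows that

$$Z_n=\exp\Big(\lambda\sum_{i\le n}\big(Y_i-\mu-uB_i^{-\varepsilon}\big)\Big),\qquad 0\le n\le3b,$$

is a nonnegative supermartingale with $Z_0=1$. For any such process, Ville's inequality (Ville, 1939) gives $\mathbb P(\max_nZ_n\ge1/\delta)\le\delta$.

Also, $\sum_{i\le n}uB_i^{-\varepsilon}=\ell\sum_{i\le n}B_i/i\le p\ell B_n$, by comparison with $\int_0^nx^{1/p-1}\,dx$. So with probability at least $1-\delta$, every $n\in[b,3b)$ satisfies

$$\sum_{i\le n}(Y_i-\mu)\le p\ell B_n+\ell B_{3b}\le(p+3^{1/p})\,\ell B_n\le4\ell B_n=n\,r(n,\delta).$$

The last inequality holds because $p+3^{1/p}$ is convex on $[1,2]$ and is at most $4$ at both endpoints. ∎

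### A.3. Proof of Theorem 2

Fix a suboptimal arm $k$ and put $L=2c\rho^{1/\varepsilon}(2/\Delta_k)^{p/\varepsilon}\ln T$, so that

$$2r(n,t^{-2})<\Delta_k\qquad\text{whenever } n>L\text{ and }t\le T.\tag{3}$$

Call a pull of arm $k$ by agent $v$ in round $t\le T$ *early* if $n_k^v(t)\le L$, and *late* otherwise. The initialization pulls are early.

**There are at most $\alpha(H)L+gM$ early pulls.** Set aside the last $g$ early pulls of each agent, or all of them if it has fewer. This removes at most $gM$ pulls.

Choose an agent $v$ whose last early pull is latest, say in round $t$. Each remaining early pull is followed by $g$ more by the same agent, so it occurred by round $t-g$. By (2), those made in $N[v]$ are known to $v$ in round $t$. They therefore number at most $n_k^v(t)\le L$.

Delete $N[v]$ and repeat among the surviving agents. The chosen agents are pairwise nonadjacent in $H$, so there are at most $\alpha(H)$ steps.

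**Each agent makes at most two late pulls in expectation.** Fix an agent $v$. Its rewards from each arm form a prefix of an i.i.d. sequence. Indeed, order all pairs $(w,s)$ by $(s+d(w,v),s,w)$. By (2) and the triangle inequality, each action depends only on rewards earlier in this order. We may thus generate the play in this order, dealing the rewards of $N[v]$ from one i.i.d. sequence per arm.

Suppose $v$ makes a late pull in round $t$. Then arm $*$ is underestimated, or arm $k$ is overestimated, by more than its radius. Otherwise the index of $*$ would be at least $\mu_*$, while by (3) the index of $k$ would be below $\mu_k+\Delta_k=\mu_*$.

Let $a$ be either of these two arms. Let $b\ge1$ be the number of agents whose initialization pull of $a$ is known to $v$ in round $t$. By (2), $b$ is deterministic. Each of these agents contributes between $1$ and $t-K$ rewards of $a$, and no other agent contributes any. Hence

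$$b\le n_a^v(t)\le b(t-K).$$

So $n_a^v(t)$ lies in a window $[3^jb,3^{j+1}b)$ with $j\ge0$ and $3^j\le t-K$. By stability, each window contributes error probability at most $t^{-2}$. Summing over the two arms, the windows and the rounds, the expected number of late pulls by $v$ is at most

$$2\sum_{j\ge0}\ \sum_{t\ge3^j+K}\frac1{t^2}\ \le\ 2\sum_{j\ge0}\frac1{3^j+1}\ \le\ 2\sum_{j\ge0}2^{-j-1}=2.$$

Altogether, arm $k$ is pulled at most $\alpha(H)L+(g+2)M$ times in expectation. Since $\Delta_kL=C(2\Delta_k)^{-1/\varepsilon}\ln T$, multiplying by $\Delta_k$ and summing over $k$ proves the theorem. ∎
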